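\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\md}{\,\mathrm{d}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\ua}{\underline{a}}
\newcommand{\uc}{\underline{c}}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the four-term recurrence for\\ Legendre convolution matrices of Fredholm type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Deng, and Xu proved that the Legendre matrix of a Fredholm convolution operator with a polynomial kernel satisfies a four-term recurrence relation. We show that the two sides of this relation are the same coefficient in the double Legendre expansion of an antiderivative of the kernel. This proves the relation in a few lines, for every admissible ratio of interval lengths, with no boundary terms and no Fourier transform. We also simplify the rest of their construction. Parity replaces their nine-term auxiliary recurrence by a standard five-term one, and a transposition identity reduces the rows to the columns. For a kernel of degree $M$, the matrix is obtained in $\mO(M^2)$ operations in exact arithmetic. The four-term relation extends to integrable kernels and thereby includes its Volterra counterpart.
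\end{abstract}

\section{Introduction}\label{sec:intro}
Integral operators with a difference kernel occur throughout applied mathematics, and spectral methods need their matrices in a polynomial basis. Such an operator is of Fredholm type if its limits of integration are fixed, and of Volterra type if one of them moves. Liu, Deng, and Xu \cite{ldx} found a recurrence for the Legendre matrix in the Fredholm case and built on it an algorithm of quadratic cost. The purpose of this paper is to give a simpler proof of that recurrence and a simpler route to its starting values.

Let $r>0$. After an affine change of variables, the kernel $f$ is given on $[-(r+1),r+1]$, the operand $g$ is given on $[-1,1]$, and the operator reads
\[
\mathcal{F}_f[g](x)=\int_{-1}^1 f(x-t)g(t)\md t,\qquad x\in[-r,r].
\]
Except in Section~\ref{sec:volterra}, we assume as in \cite{ldx} that the kernel is a polynomial,
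\begin{equation}\label{f}
f(y)=\sum_{j=0}^M a_jP_j\Big(\frac{y}{r+1}\Big),\qquad \ua=(a_0,\dots,a_M,0,\dots)^T,
\end{equation}
where $P_j$ is the $j$th Legendre polynomial. Put $x=rs$. The convolution matrix $R=(R_{m,n})_{m,n\ge0}$ is defined by
\begin{equation}\label{R}
\int_{-1}^1 f(rs-t)P_n(t)\md t=\sum_{m\ge0}R_{m,n}P_m(s).
\end{equation}
It takes the Legendre coefficients of $g$ to those of $\mathcal{F}_f[g]$, and the finite matrix of \cite{ldx} is a leading block of it. The main theorem of that paper \cite[Theorem~2.3]{ldx} is a linear relation among the four neighbors $R_{m\pm1,n}$ and $R_{m,n\pm1}$, valid for all $m,n\geq1$. It is Theorem~\ref{thm:rec} below.

We know of three earlier arguments for relations of this kind. Hale and Townsend \cite{ht} treat the Volterra case by the Fourier transform, writing the entries as integrals of triple products of spherical Bessel functions. Hale \cite{hale} obtains the Fredholm matrix for $r=1$ from two of their matrices. Xu and Loureiro \cite{xl} instead differentiate the convolution integral, and the proof in \cite{ldx} takes this route. It moves $x$ into the limits by a substitution, applies the Leibniz rule, matches the boundary terms using the values $P_{n\pm1}(\pm1)$, integrates back, and compares coefficients. Finally, Olver \cite[Theorem~4.4]{olver} obtains a relation of the same shape for a complex logarithmic kernel by subtracting two recurrences particular to that kernel.

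The proof given here regards $R$ as the array of double Legendre coefficients of $f(rs-t)$, up to a scaling of the columns. If $F'=f$, then $F(rs-t)$ can be reached from $f(rs-t)$ by integrating in $s$ or by integrating in $t$. The recurrence says that the two results agree. Of the steps in \cite{ldx}, only termwise integration and comparison of coefficients remain. The same expansion makes the triangularity of $R$ evident and shows that transposition exchanges $r$ with $1/r$. This symmetry and parity make both nine-term recurrences of \cite[Lemmas~2.4 and~2.7]{ldx} unnecessary.

The tools are classical. Representing an operator by a double expansion of its kernel underlies degenerate kernel methods \cite[Chapter~11]{kress}, and the use of termwise integration to obtain recurrences for expansion coefficients is familiar from Clenshaw \cite{clenshaw}. What we add is their application to $f(rs-t)$ in both variables. No result of \cite{ldx} is assumed.

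Section~\ref{sec:construction} contains the proof of the recurrence and the construction of $R$. Section~\ref{sec:volterra} deduces the Volterra recurrence, Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} concludes.

\section{Constructing the convolution matrix}\label{sec:construction}
We use only the following textbook properties of Legendre polynomials; see \cite{szego}.

\begin{lemma}\label{lem:basic}
Let $P_{-1}=0$. For $m,n\ge0$, we have $\int_{-1}^1P_m(s)P_n(s)\md s=\delta_{mn}/(n+\frac12)$, $P_n(-s)=(-1)^nP_n(s)$, and
\begin{align}
(2n+1)P_n(s)&=P_{n+1}'(s)-P_{n-1}'(s),\label{dP}\\
(2n+1)sP_n(s)&=(n+1)P_{n+1}(s)+nP_{n-1}(s).\label{xP}
\end{align}
\end{lemma}

Let $u=\sum_k\alpha_kP_k$ be a polynomial and set $\alpha_{-1}=0$. Applying \eqref{dP} and \eqref{xP} term by term, we see that one antiderivative of $u$ has coefficient vector $U\underline{\alpha}$ and that $su(s)$ has coefficient vector $V\underline{\alpha}$, where
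\begin{equation}\label{UV}
(U\underline{\alpha})_k=\frac{\alpha_{k-1}}{2k-1}-\frac{\alpha_{k+1}}{2k+3},\qquad
(V\underline{\alpha})_k=\frac{k\,\alpha_{k-1}}{2k-1}+\frac{(k+1)\alpha_{k+1}}{2k+3}.
\end{equation}
All antiderivatives of $u$ share the coefficients $(U\underline{\alpha})_k$ with $k\ge1$. Throughout this section, matrices are infinite, are indexed from $0$, and act on vectors with finitely many nonzero entries, so every sum is finite.

By orthogonality, the definition \eqref{R} is equivalent to
\begin{equation}\label{key}
f(rs-t)=\sum_{m,n\ge0}\big(n+\tfrac12\big)R_{m,n}P_m(s)P_n(t).
\end{equation}
The next two theorems are read off from this expansion.

\begin{theorem}[skew upper triangularity]\label{thm:tri}
For the kernel \eqref{f}, $R_{m,n}$ vanishes whenever $m+n>M$.
\end{theorem}
\begin{proof}
The left-hand side of \eqref{key} has total degree at most $M$, and the products $P_m(s)P_n(t)$ with $m+n\le M$ form a basis for such polynomials.
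\end{proof}

We now come to the main theorem.

\begin{theorem}[four-term recurrence relation]\label{thm:rec}
For every polynomial kernel $f$, every $r>0$, and all $m,n\ge1$,
\begin{equation}\label{rec}
R_{m,n+1}-R_{m,n-1}=r(2n+1)\left(\frac{R_{m-1,n}}{2m-1}-\frac{R_{m+1,n}}{2m+3}\right).
\end{equation}
\end{theorem}
\begin{proof}
Let $F'=f$, and let $G$ be the coefficient of $P_m(s)P_n(t)$ in $2F(rs-t)$. This polynomial is an antiderivative of $-2f(rs-t)$ in $t$ and of $2rf(rs-t)$ in $s$. Applying the integration rule in \eqref{UV} to \eqref{key} in $t$ and in $s$ gives, respectively,
\[
G=R_{m,n+1}-R_{m,n-1}\quad\text{and}\quad
G=r(2n+1)\left(\frac{R_{m-1,n}}{2m-1}-\frac{R_{m+1,n}}{2m+3}\right).\qedhere
\]
\end{proof}

Solving \eqref{rec} for each of its four entries gives the four identities of \cite[Theorem~2.3]{ldx}. The proof also explains the condition $m,n\ge1$. The constant of integration in $t$ is a function of $s$ alone, so it affects only the coefficients with $n=0$. Likewise, the constant of integration in $s$ affects only those with $m=0$.

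To start the recursion we need two columns of $R$. As in \cite{ldx}, they are expressed through the matrix $W=(w_{k,j})$ defined by
\begin{equation}\label{W}
P_j\Big(\frac{rs+1}{r+1}\Big)-P_j\Big(\frac{rs-1}{r+1}\Big)=\sum_{k\geq0}w_{k,j}P_k(s).
\end{equation}
The nine-term recurrence of \cite{ldx} comes from seeking a recurrence for this difference. It is enough to expand its first term.

\begin{lemma}\label{lem:W}
Let $\uc_j=(c_{k,j})_{k\ge0}$ be the Legendre coefficient vector of $P_j\big(\frac{rs+1}{r+1}\big)$, so that $\uc_{-1}=0$ and $\uc_0=(1,0,\dots)^T$. For $j,k\ge0$,
\begin{equation}\label{five}
(j+1)\,\uc_{j+1}=\frac{2j+1}{r+1}(rV+I)\,\uc_j-j\,\uc_{j-1},\qquad
w_{k,j}=\big(1-(-1)^{j+k}\big)c_{k,j}.
\end{equation}
\end{lemma}
\begin{proof}
The first identity is \eqref{xP} at the argument $\frac{rs+1}{r+1}$. The second follows from
\[
P_j\Big(\frac{rs-1}{r+1}\Big)=(-1)^jP_j\Big(\frac{r(-s)+1}{r+1}\Big)=\sum_{k\ge0}(-1)^{j+k}c_{k,j}P_k(s).\qedhere
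\]
\end{proof}

Entrywise, the recurrence in \eqref{five} has five terms. It is an instance of the standard recurrence for connection coefficients \cite{dg,gi}, and its Chebyshev analogue is \cite[Theorem~2.1]{cx}. With $W$ available, the two columns follow as in \cite[Theorems~2.5 and~2.6]{ldx}, whose argument we give in condensed form.

\begin{theorem}[the zeroth and first columns]\label{thm:col}
Let $T=(r+1)WU$. For the kernel \eqref{f}, columns $0$ and $1$ of $R$ are, respectively,
\begin{equation}\label{cols}
T\ua\qquad\text{and}\qquad\big(rVT-(r+1)TV\big)\ua.
\end{equation}
\end{theorem}
\begin{proof}
Take the antiderivative $F(y)=(r+1)\sum_j(U\ua)_jP_j\big(\frac{y}{r+1}\big)$ of $f$. Then
\[
\int_{-1}^1f(rs-t)\md t=F(rs+1)-F(rs-1),
\]
which has coefficient vector $T\ua$ by \eqref{W}. The same formula applies to the kernel $yf(y)$, whose coefficient vector is $(r+1)V\ua$. Column $1$ therefore follows from
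\[
\int_{-1}^1f(rs-t)\,t\md t=rs\int_{-1}^1f(rs-t)\md t-\int_{-1}^1(rs-t)f(rs-t)\md t.\qedhere
\]
\end{proof}

The rows need no separate theory, since $s$ and $t$ can be exchanged in \eqref{key}. Let $J=\diag(1,-1,1,-1,\dots)$.

\begin{theorem}[transposition]\label{thm:transp}
Let $R^*$ be the matrix defined by \eqref{f} and \eqref{R} with $r$ and $\ua$ replaced by $1/r$ and $J\ua$. For all $m,n\ge0$,
\begin{equation}\label{transp}
(2n+1)R_{m,n}=(2m+1)R^*_{n,m}.
\end{equation}
\end{theorem}
\begin{proof}
By parity, the kernel of $R^*$ is $f^*(y)=f(-ry)$. Hence $f^*(t/r-s)=f(rs-t)$. Expand both sides by \eqref{key} and compare the coefficients of $P_m(s)P_n(t)$.
\end{proof}

In particular, we recover the row formulas stated in \cite[Theorem~2.8]{ldx}, although the construction below does not need them.

\begin{corollary}[the zeroth and first rows]\label{cor:row}
Let $D=\diag(1,\frac13,\frac15,\dots)$, and let column $j$ of $\hat W$ hold the Legendre coefficients of $P_j\big(\frac{r-t}{r+1}\big)-P_j\big({-\frac{r+t}{r+1}}\big)$. For the kernel \eqref{f}, rows $0$ and $1$ of $R$ are the transposes of
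\[
\frac{r+1}{r}D\hat WU\ua\qquad\text{and}\qquad
\frac{3(r+1)}{r^2}D\big(V\hat WU+(r+1)\hat WUV\big)\ua.
\]
\end{corollary}
\begin{proof}
Let $W^*$ and $T^*$ be $W$ and $T$ with $1/r$ in place of $r$. Column $j$ of $W^*$ represents $P_j\big(\frac{t+r}{r+1}\big)-P_j\big(\frac{t-r}{r+1}\big)$, so $\hat W=-W^*J$ by parity. By \eqref{UV}, both $U$ and $V$ anticommute with $J$. Hence $T^*J=\frac{r+1}{r}\hat WU$, and by \eqref{cols} columns $0$ and $1$ of $R^*$ are
\[
T^*J\ua\qquad\text{and}\qquad\frac1r\big(VT^*J+(r+1)T^*JV\big)\ua.
\]
By \eqref{transp}, multiplying them by $D$ and $3D$, respectively, gives the two rows.
\end{proof}

These results determine all of $R$. In the following algorithm, the two sweeps and the line $m=rn$ that separates them are taken from \cite{ldx}.

\begin{algorithm}[construction of $R$]\label{alg}
If $r<1$, construct $R^*$ by the steps below and return $R$ from \eqref{transp}. If $r\ge1$, regard all entries with $m+n>M$ as zero and proceed as follows.
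\begin{enumerate}
\item Form columns $0,\dots,M+2$ of $W$ by \eqref{five}, and then columns $0$ and $1$ of $R$ by \eqref{cols}.
\item For $n=2,\dots,M$ and every $m$ with $rn\le m\le M-n$, set
\[
R_{m,n}=R_{m,n-2}+r(2n-1)\left(\frac{R_{m-1,n-1}}{2m-1}-\frac{R_{m+1,n-1}}{2m+3}\right).
\]
\item For $m=M-2,\dots,0$ and every $n$ with $2\le n\le M-m$ and $rn>m$, set
\[
R_{m,n}=(2m+1)\left(\frac{R_{m+2,n}}{2m+5}+\frac{R_{m+1,n+1}-R_{m+1,n-1}}{r(2n+1)}\right).
\]
\end{enumerate}
\end{algorithm}

\begin{theorem}[correctness and cost]\label{thm:alg}
For the kernel \eqref{f} with $M\geq1$ and any $r>0$, Algorithm~\ref{alg} returns $R$ in exact arithmetic. It uses $\mO(M^2)$ operations, with a constant independent of $r$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:transp} we may assume $r\ge1$. The three steps cover all entries with $m+n\le M$, and the others vanish by Theorem~\ref{thm:tri}. Steps 2 and 3 are \eqref{rec} centered at $(m,n-1)$ and at $(m+1,n)$, and both centers have positive indices.

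It remains to see that each entry is known when it is used. In step 2 we have $m-1\ge rn-1\ge r(n-1)$. Thus each entry $R_{m',n'}$ on the right has $n'<n$ and $m'\ge rn'$, and is already known. Step 3 uses only rows $m+1$ and $m+2$. These are complete by downward induction, since rows $M-1$ and $M$ vanish outside columns $0$ and $1$.

As for the cost, $\uc_j$ has at most $j+1$ nonzero entries and $V$ is tridiagonal, so \eqref{five} takes $\mO(M^2)$ operations in all. So do the matrix--vector products in \eqref{cols}. Steps 2 and 3 and the rescaling \eqref{transp} take a bounded number of operations per entry.
\end{proof}

The order of the sweeps was chosen in \cite{ldx} to control rounding errors, on the evidence of amplification factors and numerical experiments. We prove nothing here about floating-point stability.

\section{Relation to the Volterra recurrence}\label{sec:volterra}
For any $f\in L^1(-(r+1),r+1)$, define
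\begin{equation}\label{moment}
R_{m,n}=\big(m+\tfrac12\big)\int_{-1}^1\!\int_{-1}^1f(rs-t)P_m(s)P_n(t)\md t\md s.
\end{equation}
For polynomial kernels this agrees with \eqref{R}. Since the degree $M$ does not appear in \eqref{rec}, the relation passes to the limit.

\begin{corollary}[integrable kernels]\label{cor:L1}
For $r>0$ and $f\in L^1(-(r+1),r+1)$, the entries \eqref{moment} satisfy \eqref{rec} for all $m,n\ge1$.
\end{corollary}
\begin{proof}
The classical bound $|P_n|\le1$ on $[-1,1]$ gives $|R_{m,n}|\le(2m+1)\|f\|_{L^1}$. Both sides of \eqref{rec} are therefore continuous linear functionals of $f$. They agree on the polynomials, which are dense in $L^1$.
\end{proof}

Now take $r=1$ and let $f$ vanish on $[-2,0)$. Then
\[
\mathcal{F}_f[g](x)=\int_{-1}^xf(x-t)g(t)\md t
\]
is a convolution of Volterra type, and \eqref{rec} becomes the four-term relation of Hale and Townsend \cite[Theorem~4.1]{ht}. Only the recurrence is extended here. The triangularity and the starting formulas of Section~\ref{sec:construction} are for kernels that are polynomial on the whole interval.

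\section{An example}\label{sec:example}
Let $r=2$ and $f(y)=y^3$. Expanding $(2s-t)^3$ and using \eqref{key} gives the leading block
\[
(R_{m,n})_{m,n=0}^3=
\begin{pmatrix}
0&-\frac{46}{15}&0&-\frac{4}{35}\\[3pt]
\frac{68}{5}&0&\frac85&0\\[3pt]
0&-\frac{16}{3}&0&0\\[3pt]
\frac{32}{5}&0&0&0
\end{pmatrix}.
\]
At $m=n=1$, the two sides of \eqref{rec} are $\frac85-\frac{68}{5}=-12$ and $6\big({-\frac{46}{15}}+\frac{16}{15}\big)=-12$. According to the proof of Theorem~\ref{thm:rec}, this number is the coefficient of $P_1(s)P_1(t)$ in $2F(2s-t)=\frac12(2s-t)^4$. Indeed, only the terms $-16s^3t-4st^3$ contribute to that coefficient, and they give $-(16+4)\cdot\frac35=-12$.

To illustrate the starting values, note that $\ua=(0,\frac{81}{5},0,\frac{54}{5},0,\dots)^T$, so $(U\ua)_2=\frac{27}{7}$ and $(U\ua)_4=\frac{54}{35}$. Lemma~\ref{lem:W} yields $w_{1,2}=\frac43$ and $w_{1,4}=-\frac{32}{81}$. Then \eqref{cols} gives
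\[
R_{1,0}=3\left(\frac43\cdot\frac{27}{7}-\frac{32}{81}\cdot\frac{54}{35}\right)=\frac{68}{5},
\]
in agreement with the matrix above.

\section{Conclusion}\label{sec:conclusion}
For a polynomial kernel, the structure of the Fredholm convolution matrix comes from three properties of $f(rs-t)$. Its total degree gives the triangularity. Its antiderivatives in $s$ and in $t$ can be chosen proportional, which gives the four-term recurrence. Exchanging its variables gives the transposition identity, so that only $r\ge1$ has to be considered. The one further ingredient of the $\mO(M^2)$ construction is the expansion of a Legendre polynomial on a subinterval, which the three-term recurrence supplies.

\end{document}
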